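# Secret Key Requirements for Secure Control with Linear Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller whose policy is known to an adversary must often randomize in order to meet a linear temporal logic (LTL) constraint. Existing synthesis methods treat this secret randomness as free. In this paper, we ask how much of it is needed. The system is a finite concurrent stochastic game with observed states and rational probabilities. The controller randomizes only through a growing secret key, and the adversary learns about the key from observations that its own attacks influence. For every LTL formula, we characterize the best worst-case satisfaction probability in two regimes. With $t^{\alpha+o(1)}$ key bits by time $t$, where $\alpha<1$, this probability is a computable step function of $\alpha$ with rational breakpoints. Every rational in $(0,1)$ is a breakpoint of some five-state game. With $\rho t+o(t)$ bits, the characterization holds if the controller learns the past attacks and observations, or if its past inputs are revealed. It then gives the infimum key rate for a target probability to any precision. Without either assumption, a formula that can be enforced almost surely with unlimited randomness can be enforced almost surely at every positive key rate, whereas $o(t)$ bits may give probability zero.

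## I. Introduction

Cyber-physical systems are often given their tasks as LTL formulas, from which a controller is synthesized automatically [2]. When the control input can be attacked, synthesis becomes a game. Niu and Clark [1] modeled it as a concurrent stochastic Stackelberg game: the adversary knows the control policy, but the two players act simultaneously at each step. Their reason for preferring this model to a turn-based one is that randomization then helps. A task that no deterministic controller can complete may be completed with probability one by a controller that tosses coins.

This advantage lasts only while the adversary cannot predict the coins. A controller that expands a fixed seed may eventually be predicted by an adversary who observes it indefinitely, as the adversary of [1] does. Moreover, the adversary need not be passive. It can steer the system toward states where the controller must randomize, choose attacks that expose the control input, and strike once it has learned enough. Secret randomness is therefore a resource that the adversary can drain.

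In this paper, we measure that resource. The controller is a publicly known deterministic program that has received $k(t)$ secret bits by time $t$. The adversary is computationally unbounded, and neither player is required to be stationary. Our contributions are as follows.

- We give a nested fixed-point formula for the best worst-case probability of satisfying an arbitrary LTL formula with a limited key (Theorem 1). For supplies $t^{\alpha+o(1)}$ with $\alpha<1$, it holds even if the controller observes only states, as in [1]. For supplies $\rho t+o(t)$, it holds if the controller learns the past attacks and observations, or if the leakage does not depend on the attack.
- For games with rational probabilities, we show that the sublinear regime has finitely many critical exponents. They are rational, and they can be computed exactly together with the corresponding probabilities (Theorem 2). In the linear regime, under the assumption above, the infimum key rate can be computed to any precision (Theorem 3).
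- We prove that satisfaction with probability one, or arbitrarily close to one, survives at every positive key rate, with a controller that observes only states (Theorem 4).
- We show that these results are sharp. Rate zero does not suffice in Theorem 4, every rational exponent in $(0,1)$ occurs, and the assumption in the linear regime cannot be dropped.

Section II discusses related work and Section III gives background. Section IV introduces the model. Section V characterizes the satisfaction probability for a given key supply, and Section VI minimizes the supply. Section VII contains three case studies, and Section VIII concludes.

## II. Related Work

Concurrent games with $\omega$-regular objectives were solved qualitatively in [3] and quantitatively, by nested fixed points, in [4]. Their robustness is studied in [5], and the complexity of approximating their values in [6]. A polynomial-time approximation algorithm is given in [7]. These works, like [1], allow unlimited private randomization.

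Limited randomness has been studied in repeated games. Neyman and Okada [8] and Gossner and Vieille [9] showed that the long-run average payoff is the concave envelope of a one-shot entropy–payoff curve. Imperfect monitoring and leaking sources are treated in [10], [11], equilibria in [12], and randomness shared within a team in [13]. The repeated-game results have no controlled state, and they tolerate bad play on a negligible fraction of the steps. Under an LTL constraint, one predictable step can be fatal, and the trade-off need not be concave (Section VII-A). To our knowledge, the key requirements of $\omega$-regular objectives have not been characterized before.

Our proofs adapt several known ideas. The entropy accounting in Lemma 1 follows [8]–[10]. Lemma 2 is a causal, infinite-horizon form of channel resolvability [14], with a union bound in the manner of [15]. The counter in Lemma 4 is a variant of that of Mertens and Neyman [16], and the use of o-minimality to obtain bounded variation comes from [17]. Alternating between a parity phase and a recovery phase comes from mean-payoff parity games [18]. The restart argument in Theorem 4 is standard for tail objectives [19]. The case studies use gadgets based on generalized Purgatory [20] and the Big Match [21].

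## III. Preliminaries

Inequalities, suprema and infima of vectors are componentwise. The symbol $\log$ denotes the base-two logarithm and $H$ denotes entropy. We write $H_2$ for the binary entropy function and $H_2^{-1}$ for its inverse with values in $[0,1/2]$.

### A. Stochastic Games and LTL

A stochastic game (SG) has a finite set $S$ of labeled states, finite nonempty action sets $U_C(s)$ and $U_A(s)$, and transition probabilities $Pr(s,a,b,s')$. The controller's input $a$ and the adversary's attack $b$ are chosen simultaneously. We fix $m\ge2$ with $|U_C(s)|\le m$ for all $s$.

Every LTL formula $\phi$ is recognized by a computable deterministic parity automaton [2], [22]. We work throughout on the product of the SG with this automaton. Each state then has a priority in $\{0,\dots,d\}$, and $\phi$ holds exactly when the largest priority seen infinitely often is even. Let $S_j$ be the set of states of priority at most $j$, and let $T_j$ be the first time at which the state is outside $S_j$.

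Let $\mathrm{val}(s)=\sup_\mu\inf_\tau \Pr_s^{\mu\tau}(\phi)$, where both policies map past states to distributions over actions. Against such a $\mu$, the adversary gains nothing by observing past actions. Indeed, replacing its choice by the conditional law of that choice given the past states preserves the law of the state sequence.

**Proposition 1** ([3]; see also [5]). *Two SGs with the same states, actions, priorities and transition supports have the same states of value one.*

### B. Definable Sets

A set or function is *definable* if it is described by a first-order formula over the reals using $+,\times,<,\exp$ and real constants. It is *semialgebraic* if $\exp$ is not used.

**Proposition 2** ([23]–[25]).

1. *A definable function on an interval is continuous and monotone on each open piece of a finite subdivision.*
2. *Every point in the closure of a definable set is the limit of a definable curve in that set.*
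3. *Quantifiers can be eliminated from semialgebraic formulas, effectively when the coefficients are rational.*
4. *As $\theta\downarrow0$, a semialgebraic function of $\theta$ is eventually zero or asymptotic to $a\theta^q$ with $a\ne0$ and $q$ rational.*

## IV. System Model

In this section, we specify what the adversary observes and how the controller randomizes. After actions $(a,b)$ at state $s$, an observation $o$ is drawn from a finite set with law $Q(o|s,a,b)$. The observation includes the next state, whose law is $Pr(s,a,b,\cdot)$. The *history* at time $t$ is
$$h_t=s_0\,b_0\,o_0\cdots b_{t-1}\,o_{t-1}.$$
An adversary policy $\tau$ maps histories to distributions over attacks.

**Definition 1** (Keyed policy). Let $\omega_1\omega_2\cdots$ be independent fair bits, hidden from the adversary. A keyed policy with nondecreasing supply $k:\mathbb N\to\mathbb N$ is a deterministic rule
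$$a_t=F(h_t,\omega_1\cdots\omega_{k(t)}).$$
A general rule of this form is called *informed*. A policy is *state-based* if it depends on $h_t$ only through $s_0,\dots,s_t$.

The supply is a hard constraint, and bits may be stored and reused. We consider two kinds of supply classes $\mathcal K$:

- $\mathcal L_\rho$, for $\rho\ge0$, with envelopes $e_n(t)=(\rho+1/n)t$;
- $\mathcal P_\alpha$, for $0\le\alpha<1$, with envelopes $e_n(t)=t^{\alpha+1/n}$.

In each case $\mathcal K$ consists of the nondecreasing $k:\mathbb N\to[0,\infty)$ such that $k-e_n$ is bounded above for every $n\ge1$. Thus the classes allow $\rho t+o(t)$ and $t^{\alpha+o(1)}$ bits, respectively, including any finite initial key.

For a distribution $x$ on $U_C(s)$, write $Q(o|s,x,b)$ and $Pr(s,x,b,s')$ for the averages over $a\sim x$.

**Definition 2** (Leakage). The leakage is the mutual information between the input and the observation,
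$$c(s,x,b)=\sum_{a,o}x(a)Q(o|s,a,b)\log\frac{Q(o|s,a,b)}{Q(o|s,x,b)}.$$

The leakage lies in $[0,\log m]$ and vanishes when $x$ is deterministic. Two security scenarios illustrate the model.

*1) Eavesdropped control channel.* The adversary reads each input after it is applied, so $o=(a,s')$. We say that *inputs are revealed*. Here $c(s,x,b)=H(x)$ does not depend on $b$.

*2) Confidential control channel.* The adversary sees only the plant, so $o=s'$. The leakage now depends on the attack. Blocking the input reveals nothing about it, while an injected signal may make different inputs easier to distinguish.

## V. Problem Formulation: Maximizing Satisfaction Probability with a Limited Key

We first state the problem and reduce the key constraint to a constraint on leakage. We then solve the resulting game.

### A. Problem Statement

**Problem 1.** Given an SG, an LTL formula $\phi$ and a supply class $\mathcal K$, determine
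$$V_{\mathcal K}(s)=\sup_F\inf_\tau \Pr\nolimits_s^{F\tau}(\phi),$$
where $F$ ranges over informed keyed policies with supply in $\mathcal K$. Determine also the value $V^{\rm st}_{\mathcal K}$ obtained when $F$ must be state-based.

We compare keyed policies with policies that randomize freely. A *randomized policy* $\mu$ draws $a_t$ afresh from $x_t=\mu(h_t)$. Put
$$c_t=c(s_t,x_t,b_t),\qquad C_t=\sum_{i<t}c_i .$$
Let $B_k(T)$ be the event that $C_t\le k(t)$ for all finite $t\le T$. On this event we say that the *budget* $k$ is respected up to time $T$.

For upper bounds we allow more. A *relaxed policy* may begin each step with a finite public lottery, whose outcome is added to the history before $x_t$ and $b_t$ are chosen. It is *admissible* if, for every history, there is $k\in\mathcal K$ such that the continuation from that history satisfies
$$\mathbb E[C_T]\le \mathbb E[k(T)] \tag{1}$$
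for every adversary policy and every bounded stopping time $T$. In (1), time and leakage are counted from that history. Continuations of admissible policies are admissible. Stopping times may be randomized throughout.

**Lemma 1.** *For every keyed policy with supply in $\mathcal K$, there is an admissible randomized policy that induces the same law of histories against every adversary.*

*Proof.* For a history $h$ of length $t$, let
$$L(h,\omega)=\prod_{i<t}Q(o_i|s_i,F(h_i,\omega),b_i). \tag{2}$$
If $L(h,\cdot)$ vanishes identically, let $\mu(h)$ be deterministic. Otherwise, the posterior of the key given $h$ is proportional to $L(h,\cdot)$, whatever $\tau$ is. Let $\mu(h)$ be the law of $F(h,\omega)$ under this posterior. Then $F$ and $\mu$ induce the same law of histories.

Let $\Lambda(h_t)\in[0,k(t)]$ be $k(t)$ minus the posterior entropy of $\omega_1\cdots\omega_{k(t)}$. The observation depends on the key only through $a_t$, which is a function of the key. Its mutual information with the key, given $h_t$ and $b_t$, is therefore $c_t$. New key bits are uniform and independent, so
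$$\mathbb E[\Lambda(h_{t+1})\mid h_t,b_t]=\Lambda(h_t)+c_t .$$
Optional stopping gives (1) after $h_t$ with the function $k(t+\cdot)\in\mathcal K$. After a history of zero likelihood there is no leakage. ∎

The converse must produce one deterministic rule that works forever against all adaptive adversaries, even when the controller does not know what has leaked.

**Lemma 2.** *Fix an initial state, a randomized policy $\mu$, a budget $k\in\mathcal K$ and $\epsilon>0$. There is a keyed policy $F$ with supply in $\mathcal K$, state-based if $\mu$ is, such that for every $\tau$,*
$$\Pr\nolimits^{F\tau}(\phi)\ge\Pr\nolimits^{\mu\tau}(\phi\cap B_k(\infty))-3\epsilon .$$

*Proof. Step 1: information density.* Under $(\mu,\tau)$, let
$$D_t=\sum_{i<t}\log\frac{Q(o_i|s_i,a_i,b_i)}{Q(o_i|s_i,x_i,b_i)}.$$
We find $k_1\in\mathcal K$, independent of $\tau$, such that the event $G=\{D_t\le k_1(t)\text{ for all }t\}$ satisfies
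$$\Pr\nolimits^{\mu\tau}(B_k(\infty)\setminus G)\le\epsilon. \tag{3}$$

Suppose $\mathcal K=\mathcal L_\rho$. The process $D_t-C_t$ is a martingale. Its increments have uniformly bounded variance, because $p\log^2p$ is bounded on $[0,1]$. By Kolmogorov's inequality, it exceeds $K2^{2n/3}$ by time $2^n$ with probability $O(K^{-2}2^{-n/3})$. Summing over $n$ gives (3) for $k_1(t)=k(t)+K(2t)^{2/3}$ and large $K$.

Suppose $\mathcal K=\mathcal P_\alpha$. Let $D'$ be $D$ frozen at the first $t$ with $C_{t+1}>k(t+1)$. This condition is determined by $h_t$ and $b_t$. Hence $D'$ is a submartingale with $\mathbb E D'_t\le k(t)$, and $2^{-D'_t}$ is a supermartingale. Since $\max(-u,0)\le2^{-u}$, we have $\mathbb E\max(D'_t,0)\le k(t)+1$. By Doob's inequality, $D'$ exceeds $K(n+1)^2(k(2^n)+1)$ by time $2^n$ with probability at most $1/(K(n+1)^2)$. This gives (3) for $k_1(t)=K(2+\log(t+1))^2(k(2t)+1)$ and large $K$.

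*Step 2: the codebook.* Let $N$ be the number of tuples $(s,a,b,o)$. A product of the form (2) is determined by how often each tuple occurs. It therefore belongs to a fixed set $\mathcal W_t$ of at most $(t+1)^N$ numbers. Let $M_t$ be the number of pairs $(h,w)$ with $h$ of length $t$ and $w\in\mathcal W_t$. Then $\log M_t=O(t+1)$.

Put $\epsilon_t=\epsilon/(t+2)^2$. By Hoeffding's inequality, there are nondecreasing integers $n_t=O((t+1)^5)$ with the following property. The empirical law of at least $n_t$ independent samples from a distribution on $m$ points is within total variation distance $\epsilon_t$ of that distribution, except with probability $2^{-t-2}/M_t$. Define the supply
$$k_2(t)=\big\lceil k_1(t)+\log\big(n_t(t+1)^N/\epsilon_t\big)\big\rceil .$$
It exceeds $k_1$ by $O(\log(t+2))$, so $k_2\in\mathcal K$.

The *view* of a history is its state sequence if $\mu$ is state-based, and the history itself otherwise. For each view $v$ of length $t$ and each $\omega\in\{0,1\}^{k_2(t)}$, draw $F(v,\omega)$ independently from $\mu(v)$. The set
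$$\Omega(h,w)=\{\omega\in\{0,1\}^{k_2(t)}:L(h,\omega)=w\}$$
depends only on entries of $F$ for earlier times. When it is nonempty, let $\hat x(h,w)$ be the empirical law of the inputs that $F$ assigns at $h$ to its keys. By a union bound, with probability at least $1/2$, the law $\hat x(h,w)$ is within $\epsilon_t$ of $\mu(h)$ for all $t,h,w$ with $|\Omega(h,w)|\ge n_t$. Fix such an $F$.

*Step 3: coupling.* Fix $\tau$. Consider the Markov chain on pairs $(h,w)$, started with $w=1$, that draws $a\sim\hat x(h,w)$, $b\sim\tau(h)$ and $o\sim Q(\cdot|s,a,b)$, and moves to $(hbo,\,wQ(o|s,a,b))$.

Under $F$, given $h_t=h$ and $L(h_t,\omega)=w$, the key is uniform on $\Omega(h,w)$. By induction, $(h_t,L(h_t,\omega))$ has the same law as this chain at every time $t$. In particular, the two processes induce the same law of infinite histories.

The policy $\mu$ corresponds to a second chain that draws $a\sim\mu(h)$ instead. In that chain $w_t=2^{D_t}\bar L(h_t)$, where $\bar L(h)=\prod_{i<t}Q(o_i|s_i,\mu(h_i),b_i)$.

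Couple the inputs of the two chains maximally, and use common attacks and observations while they agree. Suppose that the second chain satisfies $G$ and that the inputs first differ at time $t$. Both chains are then at a pair $(h,w)$ with $w\le2^{k_1(t)}\bar L(h)$. A disagreement with $|\Omega(h,w)|\ge n_t$ has probability at most $\epsilon_t$. The probability that the first chain is at such a pair with $|\Omega(h,w)|<n_t$ is at most
$$(t+1)^Nn_t2^{k_1(t)-k_2(t)}\sum_h\bar L(h)\prod_{i<t}\tau(b_i|h_i)\le\epsilon_t,$$
because the sum equals one. Since $\sum_t2\epsilon_t\le2\epsilon$, the lemma follows from (3). ∎

### B. Characterizing the Optimal Policy

We charge a price $\theta$ for each leaked bit and grant an allowance of $\eta$ bits per step. Define
$$\mathrm{Pre}_{\theta,\eta}X(s)=\max_x\min_b\Big[\sum_{s'}Pr(s,x,b,s')X(s')+\theta\big(\eta-c(s,x,b)\big)\Big].$$
The usual one-step operator is $\mathrm{Pre}=\mathrm{Pre}_{0,0}$. An *allowance for $\mathcal L_\rho$* is a constant function $\eta(\theta)>\rho$. An *allowance for $\mathcal P_\alpha$* is a function $\eta(\theta)=\theta^\gamma$ with $\gamma>0$ and $\alpha(1+\gamma)<1$.

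**Definition 3** (Sustainable vector). A vector $Y\in[0,1]^S$ belongs to $\Sigma_j$ if, for every allowance $\eta$ and every $\epsilon>0$, there are $\theta\in(0,\epsilon)$ and $X\in[0,1]^S$ such that
$$Y-\epsilon\le X\le Y,\qquad X\le\mathrm{Pre}_{\theta,\eta(\theta)}X\ \text{ on }S_j. \tag{4}$$

The next two lemmas show that these are the vectors whose expectation the controller can maintain with the available key.

**Lemma 3.** *Let $Y\in[0,1]^S$. Suppose that for every $s$ and $\epsilon>0$, some admissible policy from $s$ ensures $\mathbb E\,Y(s_T)\ge Y(s)-\epsilon$ for all adversaries and all bounded stopping times $T\le T_j$. Then $Y\in\Sigma_j$.*

*Proof.* Fix $\epsilon$ and these policies. Let $k\in\mathcal K$ satisfy (1) for all of them at the initial history. Fix an allowance and $\theta>0$, and write $\eta=\eta(\theta)$.

Set $X^0=Y$. Let $X^{n+1}=\min(Y,\mathrm{Pre}_{\theta,\eta}X^n)$ on $S_j$, and $X^{n+1}=Y$ elsewhere. The sequence is nonincreasing. It is nonnegative, because deterministic inputs leak nothing. Its limit $X$ satisfies $X\le Y$, and $X\le\mathrm{Pre}_{\theta,\eta}X$ on $S_j$.

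With $n$ steps remaining at state $s$, let the adversary stop if $X^n(s)=Y(s)$. Otherwise, let it choose the attack that minimizes the bracket defining $\mathrm{Pre}_{\theta,\eta}X^{n-1}(s)$ for the current $x$. Backward induction and (1) give
$$X^n(s)\ge\mathbb E[Y(s_T)+\theta(\eta T-C_T)]\ge Y(s)-\epsilon-\theta\sup_t\,(k(t)-\eta t).$$

It remains to show that the last term vanishes as $\theta\downarrow0$. For $\mathcal L_\rho$, the supremum is a finite constant. For $\mathcal P_\alpha$, choose $\beta$ with $\alpha<\beta<1/(1+\gamma)$, and $K$ with $k(t)\le K+t^\beta$. Since $t^\beta-\eta t\le\eta^{-\beta/(1-\beta)}$, the term is at most $\theta K+\theta^{1-\gamma\beta/(1-\beta)}$, which tends to zero. Thus $X\ge Y-2\epsilon$ for all small $\theta$. ∎

We refer to the following as **Condition (S)**: either $\mathcal K=\mathcal P_\alpha$, or $c(s,x,b)$ does not depend on $b$.

**Lemma 4.** *Let $Y\in\Sigma_j$, $n\ge1$ and $\epsilon>0$. There are a randomized policy and a constant $K$ such that*
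$$\mathbb E\big[\mathbf 1_{B_{K+e_n}(T)}\,Y(s_T)\big]\ge Y(s_0)-\epsilon$$
*for all initial states, adversaries and bounded stopping times $T\le T_j$. Under (S), the policy is state-based.*

*Proof.* Fix an allowance. The set of pairs $(\theta,X)$ with $\theta>0$, $0\le X\le Y$ and $X\le\mathrm{Pre}_{\theta,\eta(\theta)}X$ on $S_j$ is definable, and $(0,Y)$ is in its closure. By Proposition 2, it contains a continuous curve $(\theta,X_\theta)$, $0<\theta\le\bar\theta$, along which $X_\theta$ increases weakly to $Y$ as $\theta\downarrow0$. Let $x_\theta(s)$ be a maximizer in $\mathrm{Pre}_{\theta,\eta(\theta)}X_\theta(s)$, and put
$$\ell(\theta)=\theta+\sum_s\big(Y(s)-X_\theta(s)\big).$$
This function is continuous and strictly increasing, and it tends to zero with $\theta$. Both $\theta$ and each coordinate of $X_\theta$ are $1$-Lipschitz functions of $\ell(\theta)$.

*Case $\mathcal P_\alpha$.* Let $\beta=\alpha+1/n$, and choose an allowance $\theta^\gamma$ with $\beta(1+\gamma)>1$. At time $t$, play $x_{\theta_t}(s_t)$, where $\theta_t=(t+t_0)^{-\beta}$. This policy is state-based. Summing the one-step inequalities and using $X_{\theta_t}\le X_{\theta_{t+1}}\le Y$, we obtain
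$$\mathbb E\Big[Y(s_T)-\sum_{i<T}\theta_ic_i\Big]\ge Y(s_0)-\ell(\theta_0)-\sum_{i\ge0}\theta_i^{1+\gamma}\ge Y(s_0)-\epsilon$$
for large $t_0$. If $C_t>(t+t_0)^\beta$ for some $t\le T$, then $\sum_{i<T}\theta_ic_i>1$, and the quantity inside the expectation is negative. The claim follows with $K=t_0^\beta+1$ when $\beta\le1$. When $\beta>1$, it follows for large $K$ from $C_t\le t\log m$.

*Case $\mathcal L_\rho$.* Use the allowance $\eta=\rho+1/(3n)$. Let $\eta'=\rho+2/(3n)$ and $A=\eta'+\log m\ge1$. Choose $\kappa>0$ with $2\kappa A^2\le1/(3n)$ and $2\kappa\le\ell(\bar\theta)$.

The controller keeps a counter $z_t$, started at a small $z_0\in(0,\kappa)$. It plays $x_{\theta_t}(s_t)$, where
$$\theta_t=\ell^{-1}(z_t),\qquad z_{t+1}=z_t+\kappa\theta_t(c_t-\eta').$$
From the first time $\Theta$ with $z_\Theta\ge\kappa$, it plays a fixed input at each state. Since $\theta_t\le z_t$ and $\kappa A\le1/2$, the counter stays in $(0,2\kappa)$ up to time $\Theta$. If $c$ does not depend on $b$, the counter is a function of the past states.

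Let $\Phi_t=X_{\theta_t}(s_t)-z_t/\kappa$. Before $\Theta$ and $T_j$, its expected increment given $h_t$ and $b_t$ is at least
$$\theta_t(c_t-\eta)-\kappa A\theta_t-\theta_t(c_t-\eta')\ge0 .$$
The three terms account for the transition, the change of $\theta_t$, and the change of the counter. Moreover, $\Phi_t\le Y(s_t)$ and $\Phi_\Theta\le0$. Hence
$$\mathbb E\,Y(s_T)\ge\mathbb E\,\Phi_{\min(T,\Theta)}\ge Y(s_0)-z_0-z_0/\kappa\ge Y(s_0)-\epsilon$$
for small $z_0$.

Finally, let $I(z)=\kappa^{-1}\int_z^{2\kappa}du/\ell^{-1}(u)\ge0$. Between $z_t$ and $z_{t+1}$, the ratio $\ell^{-1}(u)/\theta_t$ lies in $[1-\kappa A,1+\kappa A]$. Therefore
$$I(z_t)-I(z_{t+1})\ge c_t-\eta'-2\kappa A^2 .$$
Summing gives $C_t\le I(z_0)+e_n(t)$ up to time $\Theta$, and nothing leaks afterward. The budget with $K=I(z_0)$ is thus always respected. ∎

We now combine sustainability with the parity condition. Define maps $W_j:[0,1]^S\to[0,1]^S$ by $W_{-1}(Z)=Z$ and
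$$W_j(Z)=\begin{cases}\sup\{Y\in\Sigma_j:\ Y\le Z,\ Y\le W_{j-1}(Y)\}, & j\text{ even},\\[2pt] \inf\{Y\in[0,1]^S:\ W_{j-1}(Z[Y])\le Y\}, & j\text{ odd}.\end{cases} \tag{5}$$
Here $Z[Y]$ equals $\min(Z,\mathrm{Pre}\,Y)$ on the states of priority $j$, and equals $Z$ elsewhere. The two sets contain $\mathbf 0$ and $\mathbf 1$, respectively. By induction, $W_j$ is monotone in $Z$ and in the sets $\Sigma_i$.

To interpret (5), let $\Gamma_j(Z)$ be the game that ends at time $T_j$, or earlier if the adversary chooses to stop at the beginning of a step. A play that ends at time $T$ pays $Z(s_T)$. An infinite play has $T=\infty$, and it pays one if $\phi$ holds and zero otherwise.

Let $\overline W_j(Z)$ be the supremum of the expected payoffs guaranteed by admissible relaxed policies. Let $\underline W_j(Z)$ be the supremum guaranteed by a randomized policy and a budget $k\in\mathcal K$, when the payoff is multiplied by $\mathbf 1_{B_k(T)}$. Under (S), only state-based policies are allowed in $\underline W_j$.

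**Proposition 3.** *For all $j$ and $Z$, we have $\overline W_j(Z)\le W_j(Z)\le\underline W_j(Z)$.*

*Proof.* We induct on $j$. For $j=-1$, the game ends immediately.

*Upper bound, $j$ even.* Let $Y=\overline W_j(Z)$. Then $Y\le Z$, with equality outside $S_j$. An admissible policy that guarantees $Y(s)-\epsilon$ in $\Gamma_j(Z)$ also guarantees it in $\Gamma_j(Y)$. Indeed, instead of stopping at a state $s'$, the adversary can hold the continuation, which is admissible, to $Y(s')$ plus an arbitrarily small error.

Applying this to adversaries that stop by time $T_{j-1}$ gives $Y\le\overline W_{j-1}(Y)\le W_{j-1}(Y)$. Applying it to bounded stopping times gives $Y\in\Sigma_j$, by Lemma 3. Hence $Y\le W_j(Z)$.

*Upper bound, $j$ odd.* Suppose $W_{j-1}(Z[Y])\le Y$, and fix an admissible policy. The adversary plays in rounds $n=1,2,\dots$. In round $n$, started at $s$, it holds the continuation to $Y(s)+\epsilon2^{-n}$ in $\Gamma_{j-1}(Z[Y])$. If that game ends at a state $s'$ of priority $j$ with $\mathrm{Pre}\,Y(s')<Z(s')$, the adversary plays one step that minimizes the expected next value of $Y$, and starts a new round. If it ends in any other way, the adversary stops.

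Let $G_n$ be the payoff in $\Gamma_j(Z)$ if the play has at most $n$ rounds, and the value of $Y$ at the start of round $n+1$ otherwise. Then $\mathbb E G_n\le Y(s_0)+\epsilon$. A play with infinitely many rounds pays zero, because $j$ is odd. By Fatou's lemma, the expected payoff is at most $Y(s_0)+\epsilon$. Thus $\overline W_j(Z)\le Y$ for every such $Y$.

*Lower bound, $j$ odd.* Let $Y=\underline W_j(Z)$. The controller plays nearly optimally in $\Gamma_{j-1}(Z[Y])$. On reaching priority $j$, it plays one optimal step for $\mathrm{Pre}\,Y$, and then plays nearly optimally in $\Gamma_j(Z)$.

Choose budgets $k',k''\in\mathcal K$ for the two parts, common to all starting states. When both are respected, so is
$$k(t)=\log m+\max_{u\le t}\big(k'(u)+k''(t-u)\big),$$
which belongs to $\mathcal K$. Hence $Y\ge\underline W_{j-1}(Z[Y])\ge W_{j-1}(Z[Y])$, and so $Y\ge W_j(Z)$.

*Lower bound, $j$ even.* Let $Y\in\Sigma_j$ satisfy $Y\le Z$ and $Y\le W_{j-1}(Y)$. The controller plays in rounds $n=1,2,\dots$, each with two phases.

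1. For $L_n\ge1$ steps, it follows the policy of Lemma 4 with parameters $n$ and $\epsilon2^{-n}$.
2. Until priority $j$ is reached, it follows a policy that guarantees $Y-\epsilon2^{-n}$ in $\Gamma_{j-1}(Y)$ with a budget in $\mathcal K$. Such a policy exists by induction.

Choose $K_n\ge1$ such that both budgets of round $n$ are at most $K_n+e_n$. These constants do not depend on the lengths $L_n$. We may therefore take $L_n\ge\exp(K_1+\dots+K_{n+1})$.

We check that all plays respecting the phase budgets respect one budget in $\mathcal K$. By time $t$, at most $J=1+\ln(t+1)$ rounds have begun, and their constants sum to at most $K_1+J$. Fix $r$. In a round $n<r$, the first phase has bounded length and the second has a budget in $\mathcal K$. Each therefore leaks at most $O_r(1)+e_r(u)$ in $u$ steps. In a round $n\ge r$, each phase leaks at most $K_n+e_r(u)$. Hence
$$C_t\le O_r(1)+2J+\sum_ie_r(u_i),$$
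where the sum has at most $2J$ terms and $\sum_iu_i\le t$. The sum is at most $e_r(t)$ for $\mathcal L_\rho$, and at most $2Je_r(t)$ for $\mathcal P_\alpha$. Since $r$ is arbitrary, the supremum $k(t)$ of the leakage of these plays up to time $t$ belongs to $\mathcal K$.

Let $G_n$ be zero if a phase budget is violated in the first $n$ rounds. Otherwise, let it be the payoff in $\Gamma_j(Y)$ if the play has at most $n$ rounds, and the value of $Y$ at the start of round $n+1$ if it has more. The phase guarantees give $\mathbb E G_n\ge Y(s_0)-2\epsilon$.

A play with infinitely many rounds satisfies $\phi$, because $j$ is even. Since $Y\le Z$, it follows that $\limsup_nG_n$ is at most the payoff in $\Gamma_j(Z)$ multiplied by $\mathbf 1_{B_k(T)}$. The reverse Fatou lemma gives $\underline W_j(Z)\ge Y-2\epsilon$. Letting $\epsilon\downarrow0$ and taking the supremum over $Y$ proves the bound.

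All switching times in the two lower bounds are determined by the states, so state-based policies are combined into state-based policies. ∎

**Theorem 1.** *For every finite SG, observation kernel, LTL formula and class $\mathcal K=\mathcal L_\rho$ or $\mathcal P_\alpha$,*
$$V_{\mathcal K}=W_d(\mathbf 1)=\overline W_d(\mathbf 1)=\underline W_d(\mathbf 1).$$
*If $\mathcal K=\mathcal P_\alpha$, or if the leakage does not depend on the attack, then also $V^{\rm st}_{\mathcal K}=V_{\mathcal K}$.*

*Proof.* In $\Gamma_d(\mathbf 1)$, stopping pays one. Lemma 1 therefore gives $V_{\mathcal K}\le\overline W_d(\mathbf 1)$. Lemma 2, applied against adversaries that never stop, gives $\underline W_d(\mathbf 1)\le V_{\mathcal K}$. Under (S), it gives $\underline W_d(\mathbf 1)\le V_{\mathcal K}^{\rm st}\le V_{\mathcal K}$. Proposition 3 closes the chain of inequalities. ∎

## VI. Problem Formulation: Minimizing the Key Supply

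In this section, we fix the required satisfaction probability and ask for the smallest key supply.

### A. Problem Statement

**Problem 2.** Given an SG with rational $Q$, a formula $\phi$, a state $s$ and a rational target $p^*$, compute
$$\alpha^*=\inf\{\alpha\in[0,1):V_{\mathcal P_\alpha}(s)\ge p^*\},\qquad \rho^*=\inf\{\rho\ge0:V_{\mathcal L_\rho}(s)\ge p^*\},$$
where $\inf\emptyset=\infty$.

By Theorem 1, $\alpha^*$ is the same for state-based policies. So is $\rho^*$ when the leakage does not depend on the attack.

### B. Computing the Minimum Supply

The logarithms in $c$ prevent a direct use of quantifier elimination. In the sublinear regime they can be removed. Define
$$\tilde c(s,x,b)=\sum_{(a,a'):\ Q(\cdot|s,a,b)\ne Q(\cdot|s,a',b)}x(a)x(a').$$

**Lemma 5.** *For $\mathcal K=\mathcal P_\alpha$, replacing $c$ by $\tilde c$ does not change the sets $\Sigma_j$.*

*Proof.* Fix $s$ and $b$, and write $Q_a$ and $Q_x$ for the observation laws. By Pinsker's inequality, $c\ge\frac12\sum_ax(a)\|Q_a-Q_x\|_1^2$. The triangle inequality then gives $\tilde c\le Mc$ for a constant $M$.

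Next, group the inputs that have the same $Q_a$, and let $p_i$ be the probabilities of the groups. Then $c\le-\sum_ip_i\log p_i$ and $\tilde c=\sum_ip_i(1-p_i)$. For each $\xi\in(0,1)$, the function $-p\log p$ is at most a constant times $(p(1-p))^{1-\xi}$. Hence
$$c\le M_\xi\,\tilde c^{\,1-\xi}\le M_\xi\,\theta^{-\gamma\xi}(\tilde c+\theta^\gamma).$$

Given an allowance exponent $\gamma'$, choose a larger allowance exponent $\gamma$. For $\theta'=\theta/M$ and small $\theta$,
$$\theta^{1+\gamma}-\theta c\le\theta'^{\,1+\gamma'}-\theta'\tilde c .$$
For $\theta'=\theta^{1+\gamma\xi}/M_\xi$, with $(1+\gamma\xi)(1+\gamma')<1+\gamma$ and $\theta$ small,
$$\theta^{1+\gamma}-\theta\tilde c\le2\theta^{1+\gamma}-\theta'c\le\theta'^{\,1+\gamma'}-\theta'c .$$
Thus a solution of (4) for either function with exponent $\gamma$ is a solution for the other with exponent $\gamma'$. In both cases $\theta'\to0$ as $\theta\to0$. ∎

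**Theorem 2.** *If $Q$ is rational, there are rationals $0=\alpha_0<\alpha_1<\dots<\alpha_r=1$ such that $V_{\mathcal P_\alpha}=V^{\rm st}_{\mathcal P_\alpha}$ is constant on each interval $[\alpha_i,\alpha_{i+1})$. Its coordinates are algebraic numbers. The $\alpha_i$ and these numbers can be computed exactly. In particular, $\alpha^*$ is computable, and it is rational when finite.*

*Proof.* Fix $j$. For $\epsilon,\theta>0$, let $g(Y,\epsilon,\theta)$ be the least $\eta\ge0$ for which (4) has a solution $X\in[0,1]^S$, with $\tilde c$ in place of $c$. The value $\eta=1/\theta$ is feasible, and the minimum exists by compactness. Quantifier elimination describes the graph of $g$ by signs of finitely many polynomials in $(Y,\epsilon,\theta,\eta)$. Let $N$ bound their degrees.

Fix $(Y,\epsilon)$. The graph of $\theta\mapsto g$ has empty interior. Each of its points is therefore a zero of one of these polynomials that does not vanish identically in $(\theta,\eta)$. By semialgebraicity, one polynomial serves for all small $\theta$.

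If $g$ is eventually zero, put $q(Y,\epsilon)=\infty$. Otherwise, $g\sim a\theta^q$ with $q=q(Y,\epsilon)$. Two distinct monomials of the vanishing polynomial must then have the same order in $\theta$. Hence $q$ belongs to the finite set $E$ of ratios of integers of absolute value at most $N$.

By Lemma 5, $Y\in\Sigma_j$ exactly when
$$q(Y,\epsilon)\ge(1-\alpha)/\alpha\quad\text{for all }\epsilon>0,$$
where $1/0=\infty$. As a function of $\alpha$, this set is constant on the half-open intervals determined by the points $1/(1+q)$ with $q\in E$ and $q>0$.

For positive integers $u$ and $v$, the condition $q\ge u/v$ says that $g^v\le K\theta^u$ for some $K$ and all small $\theta$. The condition $q=\infty$ is equivalent to $q\ge N+1$. Thus, on each interval, $\Sigma_j$ has a computable semialgebraic description with rational coefficients.

Take the common refinement of the intervals over $j$. The recursion (5) is first-order in the sets $\Sigma_j$, so quantifier elimination computes $W_d(\mathbf 1)$ on each interval as a vector of algebraic numbers. Theorem 1 completes the proof. ∎

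**Theorem 3.** *The function $\rho\mapsto V_{\mathcal L_\rho}(s)$ is nondecreasing, is constant for $\rho\ge\log m$, and has finitely many discontinuities. If $Q$ is rational, one can decide whether $\rho^*$ is finite and, if so, compute it to any prescribed precision.*

*Proof.* Monotonicity is immediate. Every policy respects the budget $t\log m$, so $\underline W_d(\mathbf 1)$ is constant for $\rho\ge\log m$. Definition 3 and (5) show that $W_d(\mathbf 1)$ is a definable function of $\rho$. By Proposition 2, it has finitely many discontinuities.

Fix rationals $\rho\ge0$ and $\zeta>0$. The function $c(s,\cdot,b)$ has a computable modulus of continuity. Bernstein approximation therefore gives polynomials $\hat c(s,\cdot,b)$ with rational coefficients and $|\hat c-c|\le\zeta$. The sets $\Sigma_j$ defined with $\hat c$ at rate $\rho+\zeta$ lie between the true sets at rates $\rho$ and $\rho+2\zeta$. Using them in (5), quantifier elimination computes an algebraic number $\hat v$ with
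$$V_{\mathcal L_\rho}(s)\le\hat v\le V_{\mathcal L_{\rho+2\zeta}}(s).$$
If $\hat v\ge p^*$, then $\rho^*\le\rho+2\zeta$. Otherwise, $\rho^*\ge\rho$. At $\rho=\lceil\log m\rceil$ the two bounds on $\hat v$ coincide, which decides finiteness. Testing a grid of spacing $\zeta$ then locates $\rho^*$ within $3\zeta$. ∎

We finally show that the most demanding target, $p^*=1$, has infimum rate zero whenever $\mathrm{val}(s)=1$.

**Theorem 4.** *Fix a finite SG, an observation kernel, an LTL formula $\phi$ and $\rho>0$.*

1. *If $\mathrm{val}(s)=1$, then $V^{\rm st}_{\mathcal L_\rho}(s)=1$.*
2. *If some state-based randomized policy satisfies $\phi$ almost surely from $s$ against every adversary, then so does a state-based keyed policy with supply $\lfloor\rho t\rfloor$.*

*Proof.* An adversary who sees $(a,s')$ can sample any other observation by itself. We may therefore assume that inputs are revealed, so that (S) holds.

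*Part 1.* For $\delta\in(0,1)$, define an SG $\mathcal G_\delta$ as follows. At state $s$, the controller announces an input $a_0$, and the game moves to a state $(s,a_0)$ of the same priority. The players then choose $a$ and $b$, and the next state has law
$$(1-\delta)Pr(s,a_0,b,\cdot)+\delta Pr(s,a,b,\cdot).$$

Every distribution on $U_C(s)$ gives some input probability at least $1/m$. For $\delta=1-1/m$, the controller can thus reproduce any state-based randomized policy by announcing its most likely input. These announcements are functions of the past states, so $s$ has value one in this game. The transition supports do not depend on $\delta$. By Proposition 1, $s$ has value one in every $\mathcal G_\delta$.

A policy in $\mathcal G_\delta$ is a relaxed policy in the original game, with the announcement as its public lottery. Its leakage per step is at most $H_2(\delta)+\delta\log m$. For small $\delta$ this is at most $\rho$, so the policy is admissible. Hence $\overline W_d(\mathbf 1)(s)=1$, and Theorem 1 applies.

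*Part 2.* Let $S^*$ be the set of states that satisfy the hypothesis. An almost surely winning policy remains so after every state sequence that it can generate. It therefore uses only inputs that keep the state in $S^*$ under every attack. Restrict the game to $S^*$ and these inputs. Every state of the restricted game has value one.

Part 1 at rate $\rho/2$ gives an integer $K$ and state-based keyed policies $F_s$, for $s\in S^*$, that have supply $K+\lfloor\rho t\rfloor$ and win with probability at least $3/4$.

While $F_s$ is played, the posterior of its key is uniform on the keys consistent with the past states and inputs. Let $q_t$ be the infimum, over future adversary behavior, of the conditional probability of $\phi$. It depends only on those states and inputs, so it is known to the controller. Abort $F_s$ as soon as $q_t<1/2$.

An abort has probability at most $1/2$ against any adversary. Otherwise, by continuing suitably from the abort time, the adversary would make $F_s$ fail with probability above $1/4$. On the event that there is no abort, the conditional probability of $\phi$ is always at least $1/2$. By Lévy's zero–one law, $\phi$ holds almost surely on this event.

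Initially, and after each abort, the controller plays fixed inputs of the restricted game until $K$ fresh bits have arrived. It then starts the policy $F_s$ of the current state on fresh bits. At least $\lfloor\rho u\rfloor$ further bits arrive in the next $u$ steps, so the supply suffices. Almost surely there are finitely many aborts, and the last attempt satisfies the parity condition. ∎

## VII. Case Study

We analyze three examples, which show that the preceding theorems are sharp. Each has an absorbing safe state $\top$ and an unsafe state $\bot$. Unless stated otherwise, $\bot$ is absorbing and $\phi=\Box\neg\text{unsafe}$. We give priority one to $\bot$ and priority zero to all other states. The least solution in (5) then vanishes at $\bot$, so
$$V_{\mathcal K}=\sup\{Y\in\Sigma_0:\ Y(\bot)=0\}. \tag{6}$$

### A. Case Study I: An Adversary That Chooses When to Strike

At state $\mathsf C$, a vehicle chooses a route $a\in\{0,1\}$. The adversary may *watch*, which reveals $a$ and returns the game to $\mathsf C$. It may instead *guess* the route. A correct guess leads to $\bot$, and a wrong guess leads to $\top$.

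In (4), watching forces $H(x)\le\eta$, and guessing forces $X(\mathsf C)\le\min_ax(a)+\theta\eta$. Conversely, every $x$ with $H(x)\le\rho$ satisfies (4) with $X(\mathsf C)=\min_ax(a)$ and $X(\top)=1$. Therefore
$$V_{\mathcal L_\rho}(\mathsf C)=H_2^{-1}(\min(\rho,1)).$$
This curve is strictly convex on $[0,1]$. The time sharing that produces a concave curve in [8], [9] fails here, because the adversary waits for the most predictable step.

Now let $\bot$ return to $\mathsf C$, and take $\phi=\Diamond\Box\neg\text{unsafe}$. Uniform play wins almost surely, so by Theorem 4 every positive rate suffices. At rate zero, let $Y$ be the indicator of $\top$. Then $\mathbf 1[Y](\bot)=0$, and the preceding calculation gives $W_0(\mathbf 1[Y])\le Y$. By (5), $V_{\mathcal L_0}(\mathsf C)=0$. Thus no supply of $o(t)$ bits guarantees any positive probability.

### B. Case Study II: Every Rational Exponent Occurs

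Fix integers $1\le p<q$. The states are $\mathsf C,\mathsf R,\mathsf M,\top,\bot$.

- State $\mathsf C$ is as above, except that watching leads to $\mathsf R$.
- At $\mathsf R$, we have $a,b\in\{1,\dots,p\}$. The next state is $\mathsf C$ if $a<b$, $\mathsf M$ if $a=b$, and $\bot$ if $a>b$.
- At $\mathsf M$, we have $a\in\{0,\dots,q-1\}$ and $b\in\{1,\dots,q\}$. The next state is $\mathsf C$ if $a=b-1$, $\top$ if $a=b$, and $\mathsf M$ otherwise.

Except when it watches, the adversary observes only the next state.

**Proposition 4.** *The value $V_{\mathcal P_\alpha}(\mathsf C)$ is zero for $\alpha<p/q$, and is $1/2$ for $p/q\le\alpha<1$.*

*Proof.* An immediate guess bounds the value by $1/2$. We use (6) with $\tilde c$, and write $\lambda=\theta^{1+\gamma}$. At $\mathsf M$ we put $x_q=0$.

Suppose $Y\in\Sigma_0$ has $Y(\bot)=0$ and $Y(\mathsf C)=2v>0$. Fix an allowance exponent $\gamma$. Take solutions of (4) with $X(\mathsf C)\ge v$ and arbitrarily small $\theta$, so that $\lambda\le\theta v/8$. Put $r=X(\mathsf M)-X(\mathsf C)\le1$.

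At $\mathsf C$, guessing forces both routes to have probability at least $v/2$. Watching then has $\tilde c\ge v/2$, which gives $X(\mathsf R)-X(\mathsf C)\ge\theta v/4$.

At $\mathsf R$, attack $b$ gives $X(\mathsf R)\le\lambda+x_{<b}X(\mathsf C)+x_bX(\mathsf M)$. Subtracting $X(\mathsf C)$ yields
$$\theta v/8+v\,x_{>b}\le r\,x_b .$$
Hence $r>0$ and $x_p\le(r/v)^{p-1}$. The case $b=p$ now gives $r^p\ge\theta v^p/8$.

At $\mathsf M$, attack $b$ gives $r\,x_{b-1}\le\lambda+x_b$. By backward induction, every $x_i$ is at most $q\lambda/r^q$. Summing gives $r^q\le q^2\lambda$.

Together these bounds imply $\theta^{q/p}=O(\theta^{1+\gamma})$, so $1+\gamma\le q/p$. This holds for every allowance exponent, and hence $\alpha\ge p/q$.

Conversely, let $\alpha\ge p/q$. For small $\theta$, put $r=(8\theta)^{1/p}\ge8\theta$ and
$$X(\mathsf M)=\tfrac12,\quad X(\mathsf R)=\tfrac12-r,\quad X(\mathsf C)=\tfrac12-r-\theta,\quad X(\top)=1,\quad X(\bot)=0 .$$

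At $\mathsf C$, the uniform distribution satisfies (4), because $\tilde c\le1$.

At $\mathsf R$, choose $x$ with $x_{\ge b}=r^{b-1}$ for $1\le b\le p$. Under attack $b$, the expected increase of $X$ is at least
$$r\,x_b-\theta-x_{>b}/2\ge r^b/4-\theta\ge\theta\ge\theta\tilde c .$$

At $\mathsf M$, choose $x_i$ proportional to $(8r)^i$. Since $\tilde c\le2(x_{b-1}+x_b)$, the expected increase of $X$ minus $\theta\tilde c$ is at least $x_b/4-2r\,x_{b-1}$. This bound is zero for $b<q$, and is $-O(\theta^{q/p})$ for $b=q$. Every allowance has $1+\gamma<q/p$, so $\lambda$ covers this loss when $\theta$ is small.

Letting $\theta\downarrow0$ shows that the vector with value $1/2$ on $\mathsf C,\mathsf R,\mathsf M$, one on $\top$ and zero on $\bot$ belongs to $\Sigma_0$. ∎

### C. Case Study III: Undetectable Probing

There are two non-absorbing states, $\mathsf C_0$ and $\mathsf C_1$, and the adversary observes only states. The controller chooses a route $a\in\{0,1\}$ and decides whether to *challenge*. The adversary has three kinds of actions.

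- A *guess* ends the game as in Case Study I, whether or not there is a challenge.
- Staying *quiet* leads to $\bot$ if challenged, and otherwise to a uniformly random $\mathsf C_i$.
- A *probe* with mask $j\in\{0,1\}$ leads to $\top$ if challenged, and otherwise to $\mathsf C_{a\oplus j}$.

**Proposition 5.** *For $1/2\le\rho<1$,*
$$V^{\rm st}_{\mathcal L_\rho}(\mathsf C_0)\le H_2^{-1}(\rho)<\tfrac12=V_{\mathcal L_\rho}(\mathsf C_0).$$

*Proof.* Take $X(\mathsf C_i)=1/2-\theta$, $X(\top)=1$ and $X(\bot)=0$. Choose the route uniformly, and challenge independently with probability $\theta$. A guess raises the expectation of $X$ by $\theta$ and leaks one bit. Staying quiet lowers it by at most $\theta/2$ and leaks $H_2(\theta)$. A probe raises it by at least $\theta/2$ and leaks at most $1+H_2(\theta)$. Thus (4) holds whenever $\eta\ge1/2+H_2(\theta)$, and the informed value is at least $1/2$. An immediate guess shows that it equals $1/2$.

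Now let $F$ be state-based with supply $k\in\mathcal L_\rho$, and let $0<\epsilon<1-\rho$. Consider an auxiliary run in which $F$ is fed independent uniform states $\mathsf C_i$ forever. Choose $t_0$ such that its first challenge occurs at a finite time $t\ge t_0$ with probability at most $\epsilon$. The states are independent of the key, so the chain rule gives
$$\sum_{t=t_0}^{t_0+n-1}H(a_t\mid s_0,\dots,s_t,a_{t_0},\dots,a_{t-1})\le k(t_0+n).$$
For large $n$, some term is at most $\rho+\epsilon$. By Fano's inequality, the corresponding $a_t$ can be predicted with error at most $H_2^{-1}(\rho+\epsilon)$.

The adversary stays quiet before $t_0$, probes with independent uniform masks until time $t$, and then guesses. Up to the first challenge, this reproduces the auxiliary run, and each probe reveals the route to the adversary. The controller wins only if its first challenge falls in $[t_0,t)$ or the guess is wrong. This has probability at most $\epsilon+H_2^{-1}(\rho+\epsilon)$. Letting $\epsilon\downarrow0$ completes the proof. ∎

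## VIII. Conclusion

In this paper, we studied how much secret randomness is needed to enforce an LTL constraint in a finite stochastic game against an adversary that knows the policy. A coding argument reduced the key supply to information leakage, and a fixed-point recursion gave the best satisfaction probability. For games with rational probabilities, the sublinear regime is governed by finitely many computable rational exponents, and the infimum linear rate for informed controllers can be approximated to any precision. Almost-sure satisfaction, when possible with unlimited randomness, is possible at every positive rate.

Three questions remain open. We have no formula for the linear regime when the controller sees only states and the leakage depends on the attack; Proposition 5 shows that such a formula must differ from (5). Our algorithms use quantifier elimination, and we have not determined the complexity of Problem 2. Finally, the keyed policies of Lemma 2 come from an existence argument, and compact implementations would be needed in practice.

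## References

[1] L. Niu and A. Clark, "Optimal secure control with linear temporal logic constraints," *IEEE Trans. Autom. Control*, vol. 65, 2020; arXiv:1907.07556.

[2] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[3] L. de Alfaro and T. A. Henzinger, "Concurrent omega-regular games," in *Proc. LICS*, 2000.

[4] L. de Alfaro and R. Majumdar, "Quantitative solution of omega-regular games," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[5] K. Chatterjee, "Robustness of structurally equivalent concurrent parity games," in *Proc. FoSSaCS*, 2012; arXiv:1107.2009.

[6] A. Asadi, K. Chatterjee, R. Saona, and J. Svoboda, "Concurrent stochastic games with stateful-discounted and parity objectives: Complexity and algorithms," arXiv:2405.02486, 2024.

[7] R. Ibsen-Jensen, "Approximating the values of concurrent stochastic games in polynomial time," arXiv:2612.28612, 2026.

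[8] A. Neyman and D. Okada, "Repeated games with bounded entropy," *Games Econ. Behav.*, vol. 30, 2000.

[9] O. Gossner and N. Vieille, "How to play with a biased coin?" *Games Econ. Behav.*, vol. 41, 2002.

[10] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, vol. 32, 2007.

[11] M. Valizadeh and A. Gohari, "Playing games with bounded entropy," arXiv:1702.05719, 2017.

[12] P. Hubáček, M. Naor, and J. Ullman, "When can limited randomness be used in repeated games?" arXiv:1507.01191, 2015.

[13] L. Brice, T. A. Henzinger, and K. S. Thejaswini, "Dicey games: Shared sources of randomness in distributed systems," arXiv:2601.18303, 2026.

[14] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] P. Cuff, "Soft covering with high probability," in *Proc. ISIT*, 2016.

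[16] J.-F. Mertens and A. Neyman, "Stochastic games," *Int. J. Game Theory*, vol. 10, 1981.

[17] J. Bolte, S. Gaubert, and G. Vigeral, "Definable zero-sum stochastic games," *Math. Oper. Res.*, vol. 40, 2015.

[18] K. Chatterjee, T. A. Henzinger, and M. Jurdziński, "Mean-payoff parity games," in *Proc. LICS*, 2005.

[19] H. Gimbert and F. Horn, "Solving simple stochastic tail games," in *Proc. SODA*, 2010.

[20] K. A. Hansen, R. Ibsen-Jensen, and P. B. Miltersen, "The complexity of solving reachability games using value and strategy iteration," *Theory Comput. Syst.*, vol. 55, 2014.

[21] D. Blackwell and T. S. Ferguson, "The big match," *Ann. Math. Statist.*, vol. 39, 1968.

[22] N. Piterman, "From nondeterministic Büchi and Streett automata to deterministic parity automata," *Log. Methods Comput. Sci.*, vol. 3, 2007.

[23] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

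[24] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[25] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
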